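# The Price of Local Smoothness in Regression Estimation with Errors in the Variables

Claude

*Autonomous unpublished manuscript*

**Abstract:** A regression function is estimated at a point from covariates observed with error. We ask what is lost when its Hölder smoothness $\beta$ is assumed only near that point. Let the error be a sum of $\gamma$ i.i.d. uniform variables, and let the design density be bounded by, and smooth relative to, a regular envelope with tails $|t|^{-q}$. We determine the minimax risk up to constants, uniformly in the radius of the window on which smoothness is assumed. Put $\nu=(2\gamma+1)/\beta$ and $\tau=(2\gamma-1-q)/q$. If $\tau>0$, the rate is $n^{-1/(2+\nu+\tau)}$ for a fixed window but $n^{-1/(2+\max(\nu,\tau))}$ for the whole line, with an explicit logarithmic factor when $\nu=\tau$. The lower bounds hold for a known design. For Student designs with integer degrees of freedom, they hold with independent normal regression errors. We also prove, for every known covariate error distribution and in the model with bounded conditional variance, that a global rate $n^{-1/(2+\kappa)}$ implies the local rate $n^{-1/(2+2\kappa)}$. Sums of uniform errors show that this factor of two is sharp.

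**Keywords:** errors in variables; local Hölder condition; minimax lower bound; heavy-tailed design; zeros of the characteristic function

**MSC:** 62G08; 62G20; 62C20

## 1. Introduction

We observe i.i.d. pairs $(W_1,Y_1),\dots,(W_n,Y_n)$ from the model

$$W_j=X_j+\delta_j,\qquad Y_j=m(X_j)+\epsilon_j,\qquad E(\epsilon_j|X_j)=0,\quad E(\epsilon_j^2|X_j)\le 1. \tag{1}$$

The covariate error $\delta_j$ has a known distribution and is independent of $(X_j,Y_j)$. The covariate $X_j$ has density $f_X$. The quantity to be estimated is $m(x)$ at a given point $x$.

Suppose first that the characteristic function of $\delta_j$ has no zeros and decays like $|v|^{-\gamma}$. The optimal error for smoothness $\beta$ is then of order $n^{-\beta/(2\beta+2\gamma+1)}$, which we call the standard rate. This is due to Fan and Truong [1], and Meister [2] obtains it from a Hölder condition near $x$ alone.

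Errors whose characteristic function has zeros are treated by Hall and Meister [3] and Delaigle and Meister [4]. The main example is a sum of $\gamma$ uniform variables. For pointwise density estimation with this error and $\gamma\ge2$, Belomestny and Goldenshluger [5] show that $2\gamma-2$ bounded moments give the standard rate and that fewer do not. Goldenshluger and Kim [6] find the slower rate for densities bounded by a multiple of $|t|^{-q}$, $1<q<2\gamma-1$. Both papers use a global Hölder condition. Guo and Bai [7] carry the upper bound of [5] over to regression. They keep the moment condition and use a local Hölder condition, which they regard as the natural one for estimation at a point.

We show that these two assumptions of [7] are linked. The moment condition cannot be weakened as long as smoothness is local, but it can be weakened greatly if $m$ is smooth on the whole line and the design is regular. For instance, let $X_j$ be Cauchy, let $\epsilon_j$ be standard normal and independent of $X_j$, and let $m$ be bounded. For $\beta=2$ and any $\gamma\ge2$, the minimax rates are

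$$n^{-1/(2\gamma+1)}\ \text{ under local smoothness},\qquad n^{-2/(2\gamma+5)}\ \text{ under global smoothness}.$$

The second is the standard rate, although the design has no mean. Thus, the smoothness of $m$ arbitrarily far from $x$ affects the exponent with which $m(x)$ can be estimated.

Theorems 1 and 2 give the exact order of the risk, for regular designs with a polynomial envelope, as a function of the radius of the smoothness window. The estimator applies the kernel of [5,7] to each dyadic scale separately, with a different truncation point for each. Theorem 3 bounds the gap between local and global smoothness in model (1) for an arbitrary covariate error. The errors studied in [7] attain this bound.

Section 2 defines the classes and the rate, and Section 3 builds the estimator. Sections 4 and 5 prove the upper and lower bounds. Section 6 treats arbitrary covariate errors.

## 2. Preparation

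In Sections 3–5, the covariate error is

$$\delta=Z_1+\dots+Z_\gamma,\qquad Z_i\ \text{i.i.d. uniform on }[-\theta,\theta], \tag{2}$$

and $f_\delta$ is its density. Fix $\beta>0$, and let $k$ be the largest integer strictly smaller than $\beta$. We write $\langle t\rangle=1+|t|$.

**Definition 1.** *For $0<\sigma\le\infty$, let $U_\sigma$ be the set of $u\in C^k(\mathbb R)$ such that $\|u\|_\infty\le1$ and*

$$|u^{(k)}(y)-u^{(k)}(y')|\le|y-y'|^{\beta-k}\qquad\text{whenever }|y-x|\le\sigma,\ |y'-x|\le\sigma .$$

For finite $\sigma$ this is the local Hölder condition of [2,7]. For $\sigma=\infty$ it is the global one.

**Definition 2.** *An envelope is a positive probability density $w\in C^\infty(\mathbb R)$ such that $w^{(i)}/w$ is bounded for each $i\ge1$. It has index $q>1$ if $w(t)\langle t\rangle^q$ is bounded above and away from zero.*

**Example 1.** *A Student density with $q-1$ degrees of freedom, with any location and scale, is an envelope of index $q$. If $q$ is an integer, then $w^{-2}$ is a polynomial of degree $2q$. The logistic density is an envelope without an index.*

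**Definition 3.** *Fix an envelope $w$ and $A\ge1$. The class $\mathscr Q_\sigma$ consists of the distributions of $(X,Y)$ in model (1) for which*

$$\frac{f_X}{Aw}\in U_\sigma,\qquad \frac{mf_X}{Aw}\in U_\sigma,\qquad f_X(x)\ge\frac{w(x)}A,\qquad\|m\|_\infty\le1 .$$

*Its minimax risk is $R_n(\sigma)=\inf_{\hat m}\sup_{\mathscr Q_\sigma}(E|\hat m-m(x)|^2)^{1/2}$.*

The class contains every model with $f_X=w$ and $m\in U_\sigma$. If $w$ has index $q$ and $0<r<q-1$, then all pairs $(m,f_X)$ from $\mathscr Q_\sigma$ belong to the class $\mathscr P_{\beta,r;x}$ of [7] with suitable constants. That class requires local smoothness of $f_X$ and $mf_X$ and bounded moments of order $r$.

For the error (2) and an envelope of index $q$, put

$$\nu=\frac{2\gamma+1}{\beta},\qquad\tau=\frac{2\gamma-1-q}{q}.$$

The standard rate is $n^{-1/(2+\nu)}$. We shall prove that $R_n(\sigma)$ has the order of

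$$\psi_n(\sigma)=n^{-1/(2+\max(\nu,\tau))}\,\ell_n+\zeta_n(\sigma). \tag{3}$$

Here, $\ell_n=(\log n)^{(1+\nu)/(2+\nu)}$ if $\tau=\nu$, and $\ell_n=1$ otherwise. The window enters through $\zeta_n(\infty)=0$ and, for finite $\sigma$,

$$\zeta_n(\sigma)=\begin{cases}(n\sigma^{q\nu})^{-1/(2+\nu+\tau)},&\tau>0,\\ (n\sigma^{q\nu}/\log n)^{-1/(2+\nu)},&\tau=0,\\ 0,&\tau<0.\end{cases}$$

Throughout, $\sigma\ge\sigma_0$ for a fixed $\sigma_0>0$. The constants in $\lesssim$ and $\asymp$ do not depend on $n$, on $\sigma$, or on the member of the class. From now on, we take $x=0$ and $\theta=1/2$. An affine change of variable reduces the general case to this one, because it changes $\sigma$ and the Hölder constant by fixed factors.

We shall use four elementary facts. Let $\rho=\min(\sigma_0,1/4)$ and $I_y=[y-\rho,y+\rho]$. Let $\|g\|_{\beta,I}$ be the sum of $\sup_I|g|$ and the $(\beta-k)$-Hölder seminorm of $g^{(k)}$ on $I$. On $I_y$, this norm controls all derivatives up to order $k$.

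* **(F1)** $w(t+s)\le e^{C|s|}w(t)$ with $C=\|w'/w\|_\infty$. The same inequality holds for $w_\delta(t):=Ew(t-\delta)$, whatever the law of $\delta$.
* **(F2)** $\|wu\|_{\beta,I_y}\asymp w(y)\|u\|_{\beta,I_y}$ uniformly in $y$, by the Leibniz rule.
* **(F3)** $\|g\|_{\beta,[-\sigma,\sigma]}\lesssim\sup_{|y|\le\sigma}\|g\|_{\beta,I_y}$.
* **(F4)** If $h\le1$ and $\sup_I|g^{(i)}|\le Mh^{-i}$ for $0\le i\le k+1$, then $\|g\|_{\beta,I}\lesssim Mh^{-\beta}$.

Under (2), an envelope of index $q$ satisfies $w_\delta(t)\asymp\langle t\rangle^{-q}$.

## 3. Kernel Estimator

For $\xi\in C_c^\infty(\mathbb R)$ and an integer $N\ge1$, set

$$\Lambda_N\xi(t)=\sum_{l_1=0}^{N-1}\cdots\sum_{l_\gamma=0}^{N-1}\xi^{(\gamma)}\Big(t-\frac\gamma2-l_1-\dots-l_\gamma\Big)=\sum_{l\ge0}c_{l,N}\,\xi^{(\gamma)}\Big(t-\frac\gamma2-l\Big).$$

The coefficients satisfy $0\le c_{l,N}\le(l+1)^{\gamma-1}$ and vanish for $l\ge\gamma N$. This is the truncated Laplace transform kernel of [5], in the form used in [7]. The following identity also comes from those papers.

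**Lemma 1.** *Under (2), $E\Lambda_N\xi(t+\delta)=\sum_{i=0}^\gamma(-1)^i\binom\gamma i\xi(t-iN)$.*

**Proof.** Write $S_yg=g(\cdot-y)$. We have $E\xi'(t+Z_1-\frac12)=(1-S_1)\xi(t)$. Applying this $\gamma$ times shows that the left side equals $(1+S_1+\dots+S_{N-1})^\gamma(1-S_1)^\gamma\xi(t)=(1-S_N)^\gamma\xi(t)$. □

Let $K\in C^\infty(\mathbb R)$ be supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,k$. Put $K_h=h^{-1}K(\cdot/h)$. Taylor's formula gives

$$\Big|\int K_h(t)g(y+t)\,dt-g(y)\Big|\lesssim h^\beta\|g\|_{\beta,I_y},\qquad h\le\rho. \tag{4}$$

Let $h_j=\rho2^{-j}$, $\xi_0=K_{h_0}$, and $\xi_j=K_{h_j}-K_{h_{j-1}}$ for $j\ge1$. Given $J\ge0$ and positive integers $N_0,\dots,N_J$, our kernel is

$$L=\sum_{j=0}^J\Lambda_{N_j}\xi_j. \tag{5}$$

The regression estimator is

$$\tilde m=\frac{\tilde g}{\max\{\tilde f,\,w(0)/A\}},\qquad\tilde g=\frac1n\sum_{i=1}^nY_iL(W_i),\qquad\tilde f=\frac1n\sum_{i=1}^nL(W_i). \tag{6}$$

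If all $N_j$ are equal, the sum (5) telescopes to the kernel of [7]. The reason for letting them differ is that truncation at a fine scale causes little bias, provided that it takes place inside the smoothness window.

On $\mathscr Q_\sigma$ we have $f_X(0)\ge w(0)/A$ and $|m(0)|\le1$. Hence, for any kernel $L$,

$$|\tilde m-m(0)|\le\frac A{w(0)}\big(|\tilde g-m(0)f_X(0)|+|\tilde f-f_X(0)|\big). \tag{7}$$

## 4. Convergence Rate

For $s\ge1$, let $V(s)$ be $s^{q\tau}$, $1+\log s$, or $1$, according as $\tau>0$, $\tau=0$, or $\tau<0$.

**Lemma 2.** *Assume (2), and let $w$ have index $q$. Put $b_j=h_j^\beta N_j^{-q}$ if $(\gamma+1)N_j\le\sigma$, and $b_j=N_j^{-q}$ otherwise. Then, uniformly in $J$ and the $N_j$,*

$$\sup_{\mathscr Q_\sigma}\big(E|\tilde m-m(0)|^2\big)^{1/2}\lesssim h_J^\beta+\sum_{j=0}^Jb_j+\Big(\frac1n\sum_{j=0}^Jh_j^{-2\gamma-1}V(N_j)\Big)^{1/2}.$$

**Proof.** By (7), it is enough to treat $\tilde g$ and $\tilde f$. We treat $\tilde g$; the argument for $\tilde f$ is the same with $Y\equiv1$.

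(1) Let $g=mf_X$. By Lemma 1 and $\sum_j\xi_j=K_{h_J}$,

$$E\tilde g=\int K_{h_J}g+\sum_{j=0}^J\sum_{i=1}^\gamma(-1)^i\binom\gamma i\int\xi_j(t)g(t+iN_j)\,dt .$$

The first term is $g(0)+O(h_J^\beta)$ by (4) and (F2). Each remaining integral is $O(N_j^{-q})$, since $|g|\le Aw$, $\|\xi_j\|_1\lesssim1$, and $\xi_j$ is supported in $I_0$.

If $(\gamma+1)N_j\le\sigma$, then $I_{iN_j}\subset[-\sigma,\sigma]$, so (F2) gives $\|g\|_{\beta,I_{iN_j}}\lesssim N_j^{-q}$. For $j\ge1$, two applications of (4) then improve the bound to $O(h_j^\beta N_j^{-q})$. For $j=0$, the two bounds have the same order.

(2) Since $E(Y^2|X)\le2$ and $f_X\le Aw$,

$$\operatorname{var}\tilde g\le\frac{2A}n\int L^2w_\delta. \tag{8}$$

The function $\xi_j^{(\gamma)}$ is $O(h_j^{-\gamma-1})$ and is supported in $[-2h_j,2h_j]$. Therefore,

$$\int|\xi_i^{(\gamma)}\xi_j^{(\gamma)}|\lesssim(h_ih_j)^{-\gamma-1/2}\,2^{-|i-j|/2}.$$

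It follows that $\|\sum_jc_j\xi_j^{(\gamma)}\|_2^2\lesssim\sum_jc_j^2h_j^{-2\gamma-1}$ for all real $c_j$. The kernel $L$ is supported in the disjoint intervals $I_{l+\gamma/2}$, $l\ge0$. Hence,

$$\int L^2w_\delta\lesssim\sum_{l\ge0}(l+1)^{-q}\sum_jc_{l,N_j}^2h_j^{-2\gamma-1}\le\sum_jh_j^{-2\gamma-1}\sum_{0\le l<\gamma N_j}(l+1)^{q\tau-1}.$$

The inner sum is $O(V(N_j))$. □

**Theorem 1** (Upper bound)**.** *Consider model (1) with error (2) and an envelope of index $q>1$. For all large $n$ and all $\sigma\in[\sigma_0,\infty]$, the parameters of (5) can be chosen so that*

$$\sup_{\mathscr Q_\sigma}\big(E|\tilde m-m(0)|^2\big)^{1/2}\le C\psi_n(\sigma),$$

*where $C$ does not depend on $n$ or $\sigma$.*

**Proof.** (1) We first choose the parameters. Write $a=\psi_n(\sigma)$ and $z_j=h_j^\beta$, so that $h_j^{-2\gamma-1}=z_j^{-\nu}$. Note that $a\ge n^{-1/2}$ and that $a\to0$ uniformly in $\sigma$. Let $J$ be the first index with $z_J\le a$. Then $z_J\asymp a$ and $J+1\lesssim\log n$.

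Fix $\tau'>\max(\tau,0)$, taking $\tau'<\nu$ if $\tau<\nu$. Choose $\eta\in(0,1)$ so small that

$$\eta\tau'<\nu,\qquad(1+\eta)\tau'<\nu\ \text{ if }\tau<\nu,\qquad(1-\eta)\tau>\nu\ \text{ if }\tau>\nu .$$

Put $B(y)=\min(y,1/y)^\eta$ and $y_j=z_j/(a\sigma^q)$, with $B(y_j)=0$ if $\sigma=\infty$. The bias allowed at scale $j$ is

$$a_j=a\max\Big\{\frac1{J+1},\ z_j^\eta,\ B(z_j/a),\ B(y_j)\Big\}.$$

We have $a_j\le a$. Since $(z_j)$ is geometric, we also have $\sum_{j\le J}a_j\lesssim a$.

Let $M_j=\lceil(z_j/a_j)^{1/q}\rceil$. Because $z_j\gtrsim a\ge a_j$, we have $M_j^q\asymp z_j/a_j$. Call $j$ *inner* if $(\gamma+1)M_j\le\sigma$, and *outer* otherwise. Set

$$N_j=M_j\ \text{ for inner }j,\qquad N_j=\lceil a_j^{-1/q}\rceil\ \text{ for outer }j .$$

In both cases $b_j\le a_j$. Thus, the bias terms in Lemma 2 are $O(a)$.

(2) Let $\Sigma_{\rm in}$ be the sum of $z_j^{-\nu}V(N_j)$ over inner $j$. There are three cases.

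* If $\tau<\nu$, use $a_j\gtrsim a(a/z_j)^\eta$ and $V(s)\lesssim s^{q\tau'}$. This gives $\Sigma_{\rm in}\lesssim\sum_jz_j^{-\nu}(z_j/a)^{(1+\eta)\tau'}\lesssim a^{-\nu}$.
* If $\tau>\nu$, use $a_j\ge az_j^\eta$. This gives $\Sigma_{\rm in}\lesssim a^{-\tau}\sum_jz_j^{(1-\eta)\tau-\nu}\lesssim a^{-\tau}$.
* If $\tau=\nu$, use $a_j\ge a/(J+1)$. This gives $\Sigma_{\rm in}\lesssim\sum_ja_j^{-\nu}\lesssim a^{-\nu}(\log n)^{1+\nu}$.

Since $a$ is at least the first term of (3), $\Sigma_{\rm in}\lesssim na^2$ in each case.

(3) Let $\Sigma_{\rm out}$ be the corresponding sum over outer $j$. For such $j$ we have $z_j/a_j\gtrsim\sigma^q$, that is, $y_j\gtrsim a_j/a\ge B(y_j)$. As $\eta<1$, this forces $y_j\gtrsim1$, and hence $a_j\gtrsim ay_j^{-\eta}$. Using $V(st)\lesssim V(s)t^{q\tau'}$ for $s,t\ge1$, we obtain

$$\Sigma_{\rm out}\lesssim(a\sigma^q)^{-\nu}V(a^{-1/q})\sum_{j:\,y_j\gtrsim1}y_j^{\eta\tau'-\nu}\lesssim(a\sigma^q)^{-\nu}V(a^{-1/q}).$$

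The right side is $O(na^2)$. For $\tau\ge0$, this follows from $a\ge\zeta_n(\sigma)$ and $\log(1/a)\le\log n$. For $\tau<0$, it follows from $a=n^{-1/(2+\nu)}$ and $\sigma\ge\sigma_0$. Lemma 2 now gives the result. □

**Remark 1.** *Frequency-dependent regularization near the zeros appears in the ridge estimator of Hall and Meister [3]. Their bound for the integrated error of a density estimator also has two competing regimes, like the first term of (3). Their classes are defined by global conditions on the Fourier transform and involve no smoothness window.*

## 5. Lower Bound

We use two submodels of (1). In both, the design density $f_X=w$ is known and $m\in U_\sigma$.

* **(B)** $Y\in\{-1,1\}$ and $E(Y|X)=m(X)$.
* **(N)** $\epsilon$ is standard normal and independent of $X$, and $w$ is a Student density with an integer number of degrees of freedom.

Submodel (N) satisfies the independence assumptions of [7]. For any law of $\delta$, define

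$$\|g\|_\delta^2=\int\frac{(Eg(s-\delta))^2}{w_\delta(s)}\,ds .$$

Let $P_+$ and $P_-$ be the laws of $(W,Y)$ for the regression functions $m$ and $-m$. If $\chi^2(P_+,P_-)\le1/(2n)$, then $\chi^2(P_+^n,P_-^n)\le e^{1/2}-1<1$, so the total variation distance between $P_+^n$ and $P_-^n$ is at most $1/2$. Le Cam's two-point argument (see [8]) then shows that every estimator satisfies

$$\max_\pm P_\pm^n\big[\,|\hat m\mp m(0)|\ge|m(0)|\,\big]\ge\frac14. \tag{9}$$

In (B), the density of $P_\pm$ at $(s,y)$ is $\frac12\{w_\delta(s)\pm yE(wm)(s-\delta)\}$. Therefore, for any law of $\delta$,

$$\chi^2(P_+,P_-)\le8\|wm\|_\delta^2\qquad\text{in (B), if }\|m\|_\infty\le\tfrac12. \tag{10}$$

As in [3,5,6], the alternatives will have their spectrum concentrated near the zeros of the characteristic function. We construct them directly on the line, so that we can also control their powers. The first step rests on the reproduction of polynomials by B-splines, which goes back to Schoenberg [9].

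**Lemma 3.** *Assume (2), and let $w$ have index $q$. Let $b$ be supported in a closed interval $I$ of length $h\le1$, with $|b|\le1$ and vanishing moments of orders $0,\dots,\gamma-1$. Let $\Pi=\sum_{l\in\mathbb Z}S_lb$ be its periodization. If $G\in C^\gamma(\mathbb R)$ is supported in $[-N,N]$, $N\ge1$, then*

$$\|G\Pi\|_\delta\lesssim h^{\gamma+1/2}N^{(q+1)/2}\|G^{(\gamma)}\|_\infty .$$

*Moreover, $(G\Pi)*f_\delta$ vanishes at $s$ if $G$ is constant on $E_s=[s-\frac\gamma2-1,\,s+\frac\gamma2+1]$.*

**Proof.** Fix $s$, and put $D=\sup_{E_s}|G^{(\gamma)}|$. Let $P$ be the Taylor polynomial of $G$ at $s$ of degree $\gamma-1$.

The Fourier transform of $f_\delta$ has zeros of order $\gamma$ on $2\pi\mathbb Z\setminus\{0\}$. Hence, the Fourier transform of $t\mapsto P(t)f_\delta(s-t)$ vanishes there, and the periodization of this function is constant almost everywhere. Since $\int b=0$, it follows that $((P\Pi)*f_\delta)(s)=0$. Thus,

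$$((G\Pi)*f_\delta)(s)=\sum_l\int_{I+l}b(t-l)F(t)\,dt,\qquad F(t)=(G-P)(t)f_\delta(s-t).$$

At most $\gamma+2$ terms are nonzero, and their intervals lie in $E_s$. On $E_s$, the derivatives of $G-P$ up to order $\gamma$ are $O(D)$.

The density $f_\delta$ is piecewise polynomial with knots in $\frac\gamma2+\mathbb Z$, and it has bounded weak derivatives up to order $\gamma-1$. Therefore, $|F^{(\gamma-1)}|\lesssim D$ on $E_s$. If $s-\frac\gamma2\notin I+\mathbb Z$, no interval $I+l$ contains a knot of $F$, and $|F^{(\gamma)}|\lesssim D$ on each of them. Taylor's formula and the vanishing moments give

$$|((G\Pi)*f_\delta)(s)|\lesssim D\Big(h^{\gamma+1}+h^\gamma\,\mathbf 1\{s-\tfrac\gamma2\in I+\mathbb Z\}\Big).$$

This proves the last assertion. It also shows that the integral of the square over any unit interval is $O(h^{2\gamma+1}\|G^{(\gamma)}\|_\infty^2)$. The convolution is supported in $|s|\le N+\gamma/2$, where $1/w_\delta\lesssim N^q$. Summing over unit intervals finishes the proof. □

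We now define the alternatives. Let

$$T_h=\prod_{i=0}^{\gamma-1}(1-S_{2^ih})=\sum_{i=0}^{2^\gamma-1}\pm S_{ih}.$$

The signs form the Prouhet–Thue–Morse sequence [10]. For bounded, compactly supported $g$, the function $T_hg$ has vanishing moments of orders $0,\dots,\gamma-1$. If $g_1,\dots,g_p$ are supported in $(-h/2,h/2)$, the translates in this sum are disjoint, so

$$(T_hg_1)\cdots(T_hg_p)=T_h(g_1\cdots g_p)\qquad\text{for odd }p. \tag{11}$$

Fix $\phi\in C^\infty(\mathbb R)$ supported in $(-1,1)$, with $0\le\phi\le1$ and $\phi=1$ on $[-\frac12,\frac12]$. Let $\mathcal J$ be a finite set of non-negative integers with largest element $d$. For $j\in\mathcal J$, choose widths $0<\lambda_j\le\lambda_*:=2^{-2\gamma-2}$, and put

$$H=2^{\gamma+1}\max_j\lambda_j,\qquad g_j=T_{\lambda_j}\big[\phi(2\,\cdot/\lambda_j)\big],\qquad\Pi_j=\sum_{l\in\mathbb Z}S_lT_Hg_j .$$

The function $g_j$ is supported in $(-H/2,H/2)$, and $T_Hg_j$ is supported in $(-\frac12,\frac12)$. Hence, $|\Pi_j|\le1$, $\Pi_j(0)=1$, and $|\Pi_j^{(i)}|\lesssim\lambda_j^{-i}$. For $0<\alpha\le2^{-dq}$, define

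$$u(t)=\frac\alpha{w(t)}\sum_{j\in\mathcal J}\phi(t/2^j)\,\Pi_j(t). \tag{12}$$

Then $u(0)=\alpha|\mathcal J|/w(0)$ and $\|u\|_\infty\lesssim\alpha\sum_{j\le d}2^{jq}\lesssim1$. By (F2) and (F4),

$$\|u\|_{\beta,I_y}\lesssim\alpha\langle y\rangle^q\sum_{j\in\mathcal J,\ 2^j\ge|y|-1}\lambda_j^{-\beta}. \tag{13}$$

**Lemma 4.** *Assume (2), and let $w$ have index $q$. Let $m=cu$ with $u$ from (12), and let the design and responses be as in (B) or (N). For all sufficiently small $c>0$, uniformly in $\mathcal J$, $\alpha$ and the $\lambda_j$, we have $\chi^2(P_+,P_-)\lesssim c^2Q$, where*

$$Q=\alpha^2\sum_{j\in\mathcal J}\lambda_j^{2\gamma+1}2^{-jq\tau}+\alpha^2(\alpha2^{dq})^4\,\max_{j\in\mathcal J}\lambda_j^{2\gamma+1}\,\max_{j\in\mathcal J}2^{-jq\tau}.$$

**Proof.** Take $c$ small enough that $\|m\|_\infty\le1/2$.

(1) The function $T_Hg_j$ is a signed sum of $2^\gamma$ translates of $g_j$. Apply Lemma 3 to each translate, with $h=2^\gamma\lambda_j$ and $G=\phi(\cdot/2^j)$. Since $q+1-2\gamma=-q\tau$, this gives

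$$\|\phi(\cdot/2^j)\Pi_j\|_\delta^2\lesssim\lambda_j^{2\gamma+1}2^{-jq\tau}.$$

By the last part of Lemma 3, $(\phi(\cdot/2^j)\Pi_j)*f_\delta$ vanishes unless $2^{j-1}-\frac\gamma2-1\le|s|\le2^j+\frac\gamma2+1$. These sets have bounded overlap. Therefore,

$$\|wu\|_\delta^2\lesssim\alpha^2\sum_j\lambda_j^{2\gamma+1}2^{-jq\tau}\le Q. \tag{14}$$

Together with (10), this settles (B).

(2) Assume (N), and let $p\ge3$ be odd. Below, $C$ does not depend on $p$. Expanding (12) writes $wu^p$ as $\alpha^p$ times a sum, over $(j_1,\dots,j_p)\in\mathcal J^p$, of products $G\Pi$ with

$$G=(w^{-2})^{(p-1)/2}\prod_{i=1}^p\phi(\cdot/2^{j_i}),\qquad\Pi=\prod_{i=1}^p\Pi_{j_i}.$$

By (11), $\Pi$ is the periodization of $T_H(g_{j_1}\cdots g_{j_p})$. This function satisfies the assumptions on $b$ in Lemma 3 with $h=2^\gamma H$.

The function $G$ is supported in $[-N,N]$, where $N=\min_i2^{j_i}$. Since $w^{-2}$ is a polynomial of degree $2q$, the function $v\mapsto N^{-2q}w^{-2}(Nv)$ and its first $\gamma$ derivatives are bounded on $[-1,1]$, uniformly in $N\ge1$. The same holds for $v\mapsto\phi(Nv/2^{j_i})$. The Leibniz rule gives $\|G^{(\gamma)}\|_\infty\le C^pN^{q(p-1)-\gamma}$, and Lemma 3 yields

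$$\|G\Pi\|_\delta\le C^pH^{\gamma+1/2}N^{-q\tau/2}N^{q(p-1)}.$$

Bounding $N$ by the geometric mean of the $2^{j_i}$, we have

$$\sum_{j_1,\dots,j_p}N^{q(p-1)}\le\Big(\sum_{j=0}^d2^{jq(p-1)/p}\Big)^p\le C^p2^{dq(p-1)}.$$

As $\alpha2^{dq}\le1$ and $p-1\ge2$, we conclude that

$$\|wu^p\|_\delta\le C^pQ^{1/2}. \tag{15}$$

(3) Let $\varphi$ be the standard normal density, so that $\varphi(y\mp z)=\varphi(y)e^{\pm yz-z^2/2}$. Expand

$$e^{-z^2/2}\sinh(yz)=\sum_{p\text{ odd}}e_p(y)z^p .$$

Cauchy's estimate on $|z|=1$ gives $|e_p(y)|\le e^{1+|y|}$. The densities $f_\pm$ of $P_\pm$ satisfy $f_-(s,y)\ge\varphi(y)e^{-|y|-1}w_\delta(s)$ and

$$f_+(s,y)-f_-(s,y)=2\varphi(y)\sum_{p\text{ odd}}e_p(y)\,c^p\,((wu^p)*f_\delta)(s).$$

By Minkowski's inequality, (14) and (15),

$$\chi^2(P_+,P_-)\lesssim\Big(\int\varphi(y)e^{3|y|}dy\Big)\Big(\sum_{p\text{ odd}}c^p\|wu^p\|_\delta\Big)^2\lesssim c^2Q$$

as soon as $Cc\le1/2$. □

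**Theorem 2** (Lower bound)**.** *Consider model (1) with error (2) and an envelope of index $q>1$. There is $c_1>0$ such that, for all large $n$ and all $\sigma\in[\sigma_0,\infty]$,*

$$\inf_{\hat m}\sup_{m\in U_\sigma}P\big[\,|\hat m-m(0)|\ge c_1\psi_n(\sigma)\,\big]\ge\frac14$$

*in submodel (B). If $w$ is a Student density with integer degrees of freedom, the same holds in submodel (N). Consequently, for every envelope of index $q$,*

$$R_n(\sigma)\asymp\psi_n(\sigma)\qquad\text{uniformly in }\sigma\in[\sigma_0,\infty].$$

**Proof.** We make four choices of the parameters in (12). For each, we check that $Q\lesssim1/n$ and that the right side of (13) is bounded for $|y|\le\sigma$. Then (F3) and Lemma 4 provide a constant $c>0$ such that $\pm cu\in U_\sigma$ and $\chi^2(P_+,P_-)\le1/(2n)$. By (9), we get a lower bound of order $\alpha|\mathcal J|$. In all four choices, the requirements $\alpha\le2^{-dq}$ and $\lambda_j\le\lambda_*$ hold for large $n$.

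(1) For any $\tau$, take $\mathcal J=\{0\}$ and $\lambda_0^\beta=\alpha=n^{-1/(2+\nu)}$. Then (13) is bounded and $Q\lesssim\alpha^{2+\nu}=1/n$. This gives the standard rate as a lower bound.

(2) For $\tau>0$, take $\alpha=\max\{n^{-1/(2+\tau)},\zeta_n(\sigma)\}$. Let $d$ be the largest integer with $\alpha2^{dq}\le1$, and put

$$\mathcal J=\{d\},\qquad\lambda_d^\beta=\min(\lambda_*^\beta,\alpha\sigma^q).$$

For $|y|\le\sigma$, the right side of (13) is at most a constant times $\alpha\min(2^d,\sigma)^q\lambda_d^{-\beta}\lesssim1$. Moreover,

$$Q\lesssim\min\{\alpha^{2+\tau},\ \alpha^{2+\nu+\tau}\sigma^{q\nu}\}\le1/n .$$

This gives the lower bound $\max\{n^{-1/(2+\tau)},\zeta_n(\sigma)\}$.

(3) For $\tau=0$ and $\sigma<\infty$, write $\zeta=\zeta_n(\sigma)$. Let $d$ be the largest integer with $\zeta2^{dq}\le1$, so that $d\gtrsim\log n$. Put

$$\mathcal J=\{0,\dots,d\},\qquad\alpha=\frac\zeta{d+1},\qquad\lambda_j^\beta=\min(\lambda_*^\beta,\zeta\sigma^q).$$

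The right side of (13) is bounded as in (2), and $Q\lesssim\zeta^{2+\nu}\sigma^{q\nu}/(d+1)\lesssim1/n$. This gives the lower bound $\zeta_n(\sigma)$.

(4) For $\tau=\nu$, take $\alpha=(n\log n)^{-1/(2+\nu)}$. Let $d$ be the largest integer with $\alpha2^{dq}\le\alpha^{\nu/(\nu+4)}$, so that $d\asymp\log n$. Put

$$\mathcal J=\{0,\dots,d\},\qquad\lambda_j^\beta=\alpha2^{jq}.$$

The right side of (13) is at most $\langle y\rangle^q\sum_{j\ge0,\,2^j\ge|y|-1}2^{-jq}\lesssim1$ for every $y$. Moreover,

$$Q=(d+1)\alpha^{2+\nu}+\alpha^2(\alpha2^{dq})^{4+\nu}\le(d+2)\alpha^{2+\nu}\lesssim1/n .$$

This gives the lower bound $\alpha(d+1)\asymp n^{-1/(2+\nu)}\ell_n$.

For each $\tau$, the largest of the applicable bounds has the order of (3). Both submodels lie in $\mathscr Q_\sigma$, so the last assertion follows from Theorem 1. □

**Remark 2.** *For a fixed finite window, the standard rate holds if and only if $q>2\gamma-1$. In particular, let $\gamma\ge2$ and take (N) with $2\gamma-2$ degrees of freedom. This submodel lies in $\mathscr P_{\beta,r;x}$, with suitable constants, for every $0<r<2\gamma-2$, and its rate is $(\log n/n)^{\beta/(2\beta+2\gamma+1)}$. Since Theorem 2 is a bound in probability, it applies to the weak rates used in [7]. Hence, the moment order in Theorem 2 of [7] cannot be lowered for any estimator. The analogous necessity for densities is due to [5].*

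**Remark 3.** *For $\sigma=\infty$, the standard rate holds if and only if*

$$q>\frac{\beta(2\gamma-1)}{\beta+2\gamma+1}.$$

*This is true for every $\gamma$ as soon as $q\ge\beta$. When $0<\tau<\nu$, a finite window gives the standard rate if and only if its radius grows at least like $n^{\tau/(q\nu(2+\nu))}$.*

**Remark 4.** *For a fixed window and $\tau>0$, the exponent $1/(2+\nu+\tau)$ is the one found in [6] for globally Hölder densities. At $\tau=0$, a logarithmic gap remains in that paper. The agreement has a simple explanation. In choice (2) with fixed $\sigma$, the product $wu$ is globally Hölder with bounded norm, by (F4). A uniform Hölder bound on $mf_X$ therefore brings no gain. A uniform Hölder bound on $m$ is stronger, because it makes the Hölder constant of $mw$ decay with the design density.*

## 6. General Covariate Errors

We now allow $\delta$ to have any known distribution, and $w$ to be any envelope. Define the modulus of continuity

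$$\omega_\sigma(\varepsilon)=\sup\{u(0):u\in U_\sigma,\ \|wu\|_\delta\le\varepsilon\}.$$

It is non-decreasing and satisfies $\omega_\sigma(s\varepsilon)\le s\,\omega_\sigma(\varepsilon)$ for $s\ge1$. Constant functions show that $\varepsilon\le\omega_\sigma(\varepsilon)\le1$ for $0<\varepsilon\le1$. The next lemma adapts the modulus method of Donoho and Liu [11] and Donoho [12] to our class.

**Lemma 5.** *For all $n\ge1$ and $\sigma\in[\sigma_0,\infty]$, we have $R_n(\sigma)\asymp\omega_\sigma(n^{-1/2})$, with constants depending only on $A$.*

**Proof.** Put $\varepsilon=n^{-1/2}$ and $\omega=\omega_\sigma(\varepsilon)$. For the lower bound, apply (9) and (10) to $m=u/4$, for each $u$ admissible in the definition of $\omega$.

For the upper bound, let $\mathcal E$ be the normed space with unit ball $U_\sigma$. Define

$$\mathcal Tu(s)=\frac{E(wu)(s-\delta)}{w_\delta(s)},\qquad\text{so that}\qquad\|\mathcal Tu\|_{L^2(w_\delta)}=\|wu\|_\delta .$$

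Give $\mathcal E\times L^2(w_\delta)$ the norm $\max\{\|u\|_{\mathcal E},\|g\|_{L^2(w_\delta)}/\varepsilon\}$. On the graph of $\mathcal T$, the functional $(u,\mathcal Tu)\mapsto u(0)$ has norm $\omega$. By the Hahn–Banach and Riesz theorems, there is a function $L_0$ with

$$\|L_0\|_{L^2(w_\delta)}\le\frac\omega\varepsilon,\qquad\Big|u(0)-\int L_0\,(\mathcal Tu)\,w_\delta\Big|\le\omega\|u\|_{\mathcal E}\quad(u\in\mathcal E).$$

Use $L=w(0)L_0$ in (6). Taking $u=mf_X/w$ and $u=f_X/w$ shows that the biases of $\tilde g$ and $\tilde f$ are at most $Aw(0)\omega$. By (8), their variances are at most $2Aw(0)^2\omega^2$. Now apply (7). □

For the comparison, define the exponent

$$\kappa_\sigma=\inf\{\kappa\ge0:R_n(\sigma)=O(n^{-1/(2+\kappa)})\},\qquad\inf\emptyset=\infty .$$

**Theorem 3** (Largest price of locality)**.** *Consider model (1) with any known covariate error distribution and any envelope $w$. Fix $\sigma\in[\sigma_0,\infty)$.*

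*(a) There is a constant $C$, depending only on $w,\beta,A,\sigma_0$, such that for every $n\ge1$,*

$$R_n(\sigma)^2\le C\,R_{n'}(\infty),\qquad n'=\lceil n/R_n(\sigma)^2\rceil .$$

*(b) If $R_n(\infty)=O(n^{-1/(2+\kappa)})$ for some $\kappa\ge0$, then $R_n(\sigma)=O(n^{-1/(2+2\kappa)})$. In particular,*

$$\kappa_\infty\le\kappa_\sigma\le2\kappa_\infty .$$

*(c) Whenever $0<\kappa\le\kappa'\le2\kappa<\infty$, there are an error (2), an envelope and a smoothness $\beta$ for which $(\kappa_\infty,\kappa_\sigma)=(\kappa,\kappa')$.*

**Proof.** (a) Put $\varepsilon=n^{-1/2}$ and $\omega=\omega_\sigma(\varepsilon)$. Choose $u\in U_\sigma$ with $\|wu\|_\delta\le\varepsilon$ and $u(0)\ge\omega/2$. For $h=c_2\omega^{1/\beta}$ with a small constant $c_2\le\rho$, set

$$v(y)=\frac1{w(y)}\int K_h(t)(wu)(y+t)\,dt .$$

This function has three properties.

First, (4) and (F2) give $|v(0)-u(0)|\lesssim h^\beta$. Hence, $v(0)\ge\omega/4$ if $c_2$ is small.

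Second, differentiating the kernel and using $|u|\le1$ and (F1) gives $|(wv)^{(i)}(y)|\lesssim h^{-i}w(y)$ for all $y$ and $0\le i\le k+1$. By (F2)–(F4), $\|v\|_{\beta,\mathbb R}\lesssim h^{-\beta}\lesssim1/\omega$.

Third, (F1) for $w_\delta$ gives $\|S_tg\|_\delta\lesssim\|g\|_\delta$ for $|t|\le1$. By Minkowski's inequality, $\|wv\|_\delta\lesssim\varepsilon$.

Thus, for a small constant $c_3$, the function $c_3\omega v$ belongs to $U_\infty$ and satisfies $\|w\,c_3\omega v\|_\delta\le\omega\varepsilon$. Its value at zero is at least $c_3\omega^2/4$. Therefore,

$$\omega^2\lesssim\omega_\infty(\omega\varepsilon).$$

None of these constants depends on the law of $\delta$. By Lemma 5 and $R_n(\sigma)\le1$, we have $\omega\asymp R_n(\sigma)$ and $\omega\varepsilon\asymp(n')^{-1/2}$. A second use of Lemma 5 proves (a).

(b) Write $R=R_n(\sigma)$. Part (a) gives $R^2\lesssim(R^2/n)^{1/(2+\kappa)}$, that is, $R^{2+2\kappa}\lesssim1/n$. The inequality $\kappa_\infty\le\kappa_\sigma$ follows from $\mathscr Q_\infty\subset\mathscr Q_\sigma$.

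(c) Choose an integer $\gamma$ with $2\gamma-1>1+\kappa'-\kappa$. Put $\beta=(2\gamma+1)/\kappa$, and take a Student envelope of index $q=(2\gamma-1)/(1+\kappa'-\kappa)>1$. Then $\nu=\kappa$ and $\tau=\kappa'-\kappa\in[0,\nu]$. Theorem 2 gives $\kappa_\infty=\max(\nu,\tau)=\kappa$ and $\kappa_\sigma=\nu+\tau=\kappa'$. □

**Remark 5.** *Under a local Hölder condition, the exponent $\nu$ caused by the decay of the characteristic function and the exponent $\tau\ge0$ caused by its zeros add up. Under a global condition, only the larger one counts. At $\nu=\tau$, sums of uniform errors therefore have the largest ratio $\kappa_\sigma/\kappa_\infty$ among all covariate errors with $0<\kappa_\infty<\infty$.*

**Remark 6.** *Theorem 3 uses the freedom in (1) to let the law of $\epsilon$ depend on $X$, because its lower bound comes from (B). We do not claim it for the smaller model with independent regression errors. In that model, Theorems 1 and 2 establish the rate (3), and hence the gap between local and global smoothness when $\tau>0$, for normal errors and Student designs with integer degrees of freedom.*
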